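# The Exact Step Size Range and Sharp Rates of Loopless SARAH

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopless SARAH, also called PAGE, converges linearly on strongly convex averages of convex $L$-smooth functions. Existing analyses require a step size below $1/L$ and do not identify the true rate. We find exactly which step sizes give linear convergence in mean square, for every refresh probability $q$ and condition number $\kappa$. For small $q$ and large $\kappa$, the threshold is about $(1+\sqrt{2q})/L$. For $\kappa\ge2$, we determine the worst-case rate up to a universal factor on this whole range. In two explicit regimes we determine it exactly, as the root of a cubic. After tuning, the coefficient of $\log\frac1\varepsilon$ in the gradient complexity lies asymptotically between $n+\kappa+\sqrt{2n\kappa}$ and $n+\kappa+2\sqrt{2n\kappa}$, and we give its exact asymptotic value when $n\ge\kappa$.

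## 1 Introduction

This paper studies the finite-sum problem

$$\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

with convex $L$-smooth components $f_i$ and a $\mu$-strongly convex average $F$. We write $\kappa=L/\mu$.

SARAH [10] solves (1) by updating a gradient estimate recursively and periodically replacing it with the full gradient. Its loopless version, L-SARAH [7], makes this replacement with probability $q$ at each step, as loopless SVRG does [6]. The same method is known as PAGE [8].

Li, Ma and Giannakis [7] proved a complexity of $O((n+\kappa^2)\log\frac1\varepsilon)$ for a variant of L-SARAH. El Hanchi [4] obtained $O((n+\kappa)\log\frac1\varepsilon)$ with a Lyapunov function that contracts by a factor $1-\rho$ per step. For step size $\alpha$, that theorem gives

$$\rho=\min\Big\{\frac{\alpha\mu}2,\frac q2\Big\},\qquad \alpha\le\frac1{4L}.\tag{2}$$

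The best later result we know is by Condat and Richtárik [3, Theorem 2.1]. It also covers weakly convex components and Polyak–Łojasiewicz objectives. In our setting it gives

$$\rho=(1-\alpha L)\min\Big\{\alpha\mu,\frac q{2-\alpha L}\Big\},\qquad \alpha<\frac1L.\tag{3}$$

We improve these guarantees in three ways and prove corresponding lower bounds.

- **Step size.** Theorem 1 gives a necessary and sufficient condition for linear convergence, which always allows steps larger than $1/L$. For $\alpha<1/L$ it gives the rate $\min\{\alpha\mu,q(1-\alpha L)\}$, which is strictly larger than (2) and (3) wherever they apply.
- **Rate.** Theorem 2 gives the exact worst-case rate, over all problems of the form (1), in two parameter regimes.
- **Complexity.** With the best parameters, and to leading order, the coefficient of $\log\frac1\varepsilon$ is $2n+16\kappa$ under (2) and $n+(\sqrt{2\kappa}+\sqrt{n+2\kappa})^2$ under (3). At $n=\kappa$ these are $18n$ and about $10.9n$. Theorem 3 shows that the true value there is about $3.8n$.

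## 2 Algorithm

We analyze the method in the form used in [3, 4]. All random draws are independent. An iteration uses $qn+2(1-q)$ component gradients on average.

**Algorithm 1: Loopless SARAH (L-SARAH)**

> **Parameters:** $\alpha>0$, $q\in(0,1)$
>
> **Initialization:** any $x_0,v_0\in\mathbb R^d$
>
> **for** $k=0,1,2,\dots$
>
> 1. Set $x_{k+1}=x_k-\alpha v_k$.
> 2. With probability $q$, refresh: $v_{k+1}=\nabla F(x_{k+1})$.
> 3. Otherwise, draw $i_k$ uniformly from $[n]$ and set $v_{k+1}=v_k+\nabla f_{i_k}(x_{k+1})-\nabla f_{i_k}(x_k)$.

We omit $q=1$, which is gradient descent after the first step.

## 3 Assumptions & inequalities

Fix $0<\mu<L$. The following assumptions hold throughout.

**Assumption 1.** *$F$ is $\mu$-strongly convex. Its minimizer is $x^*$, and $F^*=F(x^*)$.*

**Assumption 2.** *Each $f_i$ is differentiable and convex.*

**Assumption 3.** *Each $\nabla f_i$ is $L$-Lipschitz.*

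We use two standard sets of inequalities. The first is [9, Theorem 2.1.5].

**Lemma 1.** *For all $i,x,y$,*

$$\frac1{2L}\|\nabla f_i(y)-\nabla f_i(x)\|^2\le f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\le\frac L2\|y-x\|^2.$$

The second follows directly from the definition of strong convexity.

**Lemma 2.** *For all $x$, we have $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$ and*

$$\frac\mu2\|x-x^*\|^2\le F(x)-F^*\le\langle\nabla F(x),x-x^*\rangle-\frac\mu2\|x-x^*\|^2.$$

## 4 Convergence Analysis

Set

$$p=1-q,\qquad a=\alpha L,\qquad s=\alpha\mu.$$

For a candidate rate $\rho$, write $\theta=1-\rho$ and $m=q-\rho$. We often use the identities $\theta=m+p$ and $\theta q=m+p\rho$.

For parameters $c,\gamma\in[0,1]$, let $\ell=m-pc$. Our Lyapunov function is $T^k=T(x_k,v_k)$, where

$$\begin{aligned}T(x,v)={}&2\ell\alpha\,(F(x)-F^*)+c(m-c)\|x-x^*\|^2\\&+\big\|\alpha(v-\nabla F(x))-c(x-x^*)\big\|^2+\gamma\alpha^2\big(\|v\|^2-q\|\nabla F(x)\|^2\big).\end{aligned}\tag{4}$$

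The combination of suboptimality, distance, estimation error and $\|v\|^2$ comes from [4]. The negative gradient term comes from [3], and for $c=0$ the function (4) has the form used there. We add a cross term between the estimation error and $x-x^*$. Similar terms occur in analyses of error feedback [11, 2]. Combining interpolation inequalities to obtain tight Lyapunov functions is in the spirit of [12].

We call $\rho\in(0,q)$ **certified** if some choice of $c,\gamma\in[0,1]$ with $\ell>0$ gives

$$\mathbb E[T^{k+1}\mid x_k,v_k]\le(1-\rho)T^k$$

for every problem and every state. By Lemma 3 below, a certified rate with $a\le2$ satisfies

$$\mathbb E\|x_k-x^*\|^2\le\frac2\mu\,\mathbb E[F(x_k)-F^*]\le\frac{13}{\ell s}(1-\rho)^k\big(\|x_0-x^*\|^2+\alpha^2\|v_0\|^2\big),\qquad k\ge1.\tag{5}$$

For the lower bounds, define the rate of a given problem and initial state by

$$r=1-\limsup_{k\to\infty}\big(\mathbb E\|x_k-x^*\|^2\big)^{1/k}.$$

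Let $\rho_n^*$ be the infimum of $r$ over all dimensions, problems with $n$ components, and initial states. The **worst-case rate** is $\rho^*=\inf_n\rho_n^*$. By (5), it is at least as large as each rate we certify.

The first theorem is stated in terms of a stability margin $\delta$:

$$\Delta(t)=q\Big(\frac1t-\frac12\Big)+p\Big(1+\frac t2-a\Big),\qquad \delta=\min\Big\{1,\ \min_{s\le t\le a}\Delta(t)\Big\}.$$

**Theorem 1 (step size range).** *We have $\rho^*>0$ if and only if $\delta>0$. More precisely:*

1. *If $\delta>0$, then $a<2$ and the rate $\min\{s,q\delta/6\}$ is certified. If $a<1$, the rate $\min\{s,q(1-a)\}$ is also certified.*
2. *If $\delta>0$ and $\kappa\ge2$, then $\rho^*\le\min\{2s,64q\delta\}$.*
3. *If $\delta=0$, then $\rho^*\le0$. If $\delta<0$, some one-dimensional quadratic problem has $r<0$, even with $v_0=\nabla F(x_0)$.*
4. *Define*
$$\bar a(q)=\begin{cases}1+\sqrt{\dfrac{2q}{1-q}}-\dfrac q{2(1-q)},&q<2/3,\\[2mm]2,&q\ge2/3.\end{cases}$$
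*If $\alpha L<\bar a(q)$, then $\delta>0$ for every $\kappa$. If $\alpha L>\bar a(q)$, then $\delta<0$ for all large $\kappa$.*

For example, take $\alpha=1/L$, where (3) vanishes. If $\kappa\ge2$ and $\kappa^{-2}\le q\le1/2$, the theorem gives $\rho^*=\Theta(\min\{1/\kappa,q^{3/2}\})$.

To describe the exact rate, define a cubic polynomial in $\rho$ by

$$\chi_t(\rho)=(2t-t^2-\rho)\,m\,(m+pt)-pt(a-t)J_t,\qquad J_t=m(2t-\rho)+p\rho t.\tag{6}$$

**Theorem 2 (exact rate).** *Let $\delta>0$, and let $\rho_0$ be the smallest positive root of $\chi_s$. Then $\rho^*\le\rho_0$. Moreover, $\rho_0$ is certified, so that $\rho^*=\rho_0$, in each of the following cases:*

- **(A)** *$q\le\frac12$ and $s\le\rho_0\le\dfrac{2q(1-a-q)}{2-a}$. This holds whenever $q\le\frac12$ and $a+q+2s/q\le1$.*
- **(B)** *$ps^2\ge2q$.*

*In both cases, if $\kappa$ is an integer and $n\ge\kappa$, a least-squares problem with $n$ components attains this rate.*

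The best coefficient of $\log\frac1\varepsilon$ in the expected gradient cost is

$$\mathcal K(n,\kappa)=\inf_{\alpha,q\,:\,\rho_n^*>0}\ \frac{qn+2p}{-\log(1-\rho_n^*)}.$$

Its asymptotic value is described by the functions

$$H(M)=\max_{0\le y\le2}\ y\min\Big\{\frac{2M}{1+2M},\ \frac{M(2-y)(1+My)}{1+M(2-y)}\Big\},$$

$$\Gamma(\nu)=\inf_{M>0}\Big\{\nu(1+M)+\frac2{H(M)}\Big\}.$$

**Theorem 3 (optimal complexity).** *Let $n,\kappa\to\infty$ with $n/\kappa\to\nu\in(0,\infty)$. Then*

$$1+\nu+\sqrt{2\nu}\le\liminf\frac{\mathcal K}\kappa\le\limsup\frac{\mathcal K}\kappa\le\Gamma(\nu)\le1+\nu+2\sqrt{2\nu}.$$

*If $n\ge\kappa$ along the sequence, then $\mathcal K/\kappa\to\Gamma(\nu)$.*

Numerically, $\Gamma(1)\approx3.8$.

### 4.1 Useful Lemmas

Replacing $f_i$ by $\alpha f_i$ and $v_k$ by $\alpha v_k$ does not change the iterates $x_k$. After a translation, we may therefore assume in all proofs that

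$$\alpha=1,\qquad L=a,\qquad\mu=s,\qquad x^*=0,\qquad F^*=0.$$

Consider one step from $(x,v)$ to $(x^+,v^+)$, with expectations conditional on $(x,v)$. Write $F=F(x)$, $g=\nabla F(x)$ and $e=v-g$. A superscript $+$ denotes the value at the new state. Set

$$X=\|x\|^2,\qquad W=\langle g,x\rangle,\qquad G=\|g\|^2,\qquad V=\|v\|^2,$$

$$u=\langle g-g^+,v\rangle,\qquad R=\|g^+-g\|^2,\qquad S=\frac1n\sum_i\|\nabla f_i(x^+)-\nabla f_i(x)\|^2.$$

The two Bregman divergences along the step are

$$D_1=F^+-F+\langle g,v\rangle,\qquad D_2=F-F^+-\langle g^+,v\rangle,$$

and they satisfy $D_1+D_2=u$.

**Lemma 3.** *If $\ell>0$, then $\mathbb ET^+\ge2\ell F^+$. Consequently, (5) holds for certified rates when $a\le2$.*

*Proof.* The refresh event alone gives $\mathbb E\|e^+-cx^+\|^2\ge qc^2X^+$ and $\mathbb EV^+\ge qG^+$. Hence $\mathbb ET^+\ge2\ell F^++c\ell X^+$.

For a certified rate and $k\ge1$, it follows that $2\ell\,\mathbb EF(x_k)\le\mathbb ET^k\le\theta^kT^0$. If $a\le2$, then

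$$T\le3X+(\|v\|+3\|x\|)^2+V\le13(X+V).$$

Lemma 2 now gives (5). ∎

The next lemma splits the drift into a term that depends on the position and a term that depends on the step.

**Lemma 4.** *We have $\mathbb ET^+-\theta T=P+Q$, where*

$$P=cm(\rho X-2W)+2\ell\rho F-(m-\gamma\theta q)G,$$

$$Q=\big[c(m+2p)-(1+\gamma)m\big]V+2\ell D_1+p(1+\gamma)S-2p\gamma u-pR.$$

*Proof.* Let $Y=\langle x,e\rangle$ and $C=\langle g,v\rangle$. Expanding (4) gives

$$T=2\ell F+cmX-2cY+\|e\|^2+\gamma(V-qG).$$

A refresh sets $e^+=0$. Conditional on no refresh, $e^+$ has mean $e$ and variance $S-R$, and $V^+$ has mean $V-2u+S$. These are the usual SARAH identities [10]. Therefore

$$\begin{aligned}
F^+-\theta F&=\rho F-C+D_1,\\
X^+-\theta X&=\rho X-2W-2Y+V,\\
\mathbb EY^+-\theta Y&=-mY-p(V-C),\\
\mathbb E\|e^+\|^2-\theta\|e\|^2&=-m(V-2C+G)+p(S-R),\\
\mathbb E[V^+-qG^+]-\theta(V-qG)&=-mV+\theta qG+p(S-2u).
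\end{aligned}$$

Add these equations with weights $2\ell,\ cm,\ -2c,\ 1,\ \gamma$. The $Y$ terms cancel, and the coefficient of $C$ is $2(m-pc-\ell)=0$. The remaining terms are $P+Q$. ∎

If $v=0$, then $Q=0$. When bounding $Q$, we therefore assume $v\ne0$ and write $t=u/V$.

**Lemma 5.** *We have $s\le t\le a$, $\ 0\le2D_1\le aV$, and $t^2V\le R\le S\le au$. Moreover, for all $\lambda,\eta\ge0$,*

$$2\lambda D_1+\frac\eta aS\le\big[(\lambda+\eta)t+(\lambda-\eta)_+(t-s)\big]V.\tag{7}$$

*Proof.* Averaging Lemma 1 and using strong convexity gives

$$\max\{S/a,\ sV\}\le2D_j\le aV,\qquad j=1,2.$$

Summing over $j$ gives $s\le t\le a$ and $S\le au$. The Cauchy–Schwarz and Jensen inequalities give $t^2V\le R\le S$.

If $\lambda\le\eta$, use $2D_1=2u-2D_2\le2u-S/a$. The left side of (7) is then at most $2\lambda u+(\eta-\lambda)S/a\le(\lambda+\eta)u$.

If $\lambda>\eta$, use $S/a\le2D_2$. The left side is then at most $2\lambda u-2(\lambda-\eta)D_2\le2\lambda u-(\lambda-\eta)sV$, which equals the right side. ∎

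**Lemma 6.** *Let $A_t=m+p(2-a)t$ and $B_t=m+p(2-t)$. For $t>0$ and $\rho<1$,*

$$\chi_t(\rho)=J_tA_t-\theta qt^2B_t,\qquad J_t=2\theta qt-\rho(m+pt),\tag{8}$$

$$\frac{\chi_t(\rho)}{\theta qt^2}=2\Delta(t)-\rho\Big[\frac2t-1+\frac{(m+pt)A_t}{\theta qt^2}\Big].\tag{9}$$

*If $\delta>0$, then $\rho_0$ exists, $\rho_0<\min\{q,2s\}$, and $\chi_s$ is negative immediately to the right of $\rho_0$.*

*Proof.* The identities (8) follow by expansion, using $\theta q=m+p\rho$. They imply (9), because $2A_t/t-B_t=2\Delta(t)-\rho(2/t-1)$.

Suppose $\delta>0$. Since

$$\Delta(a)=\tfrac12(2-a)(q/a+p),\tag{10}$$

we have $s<a<2$. Put $w=2s-s^2>0$. On the interval $0\le\rho<\min\{q,w\}$,

$$\frac{\chi_s(\rho)}{(w-\rho)m(m+ps)}=1-\frac{ps(a-s)}{m+ps}\Big[1+\frac{s^2}{w-\rho}+\frac{p\rho s}{m(w-\rho)}\Big].$$

The right side is strictly decreasing in $\rho$ and tends to $-\infty$ at the right endpoint. It is positive at $0$ by (9). This proves the remaining claims. ∎

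**Lemma 7.** *Suppose $a<2$, $\ 0<\rho<\min\{q,2s\}$ and $\chi_s(\rho)\ge0$. Then $\rho$ is certified under either of the following conditions:*

- *(A) $q\le\frac12$ and $s\le\rho\le2q(1-a-q)/(2-a)$;*
- *(B) $ps^2\ge2q$.*

*Proof.* Write $J=J_s>0$ and $\eta=ap(1+\gamma)$. If $\ell\ge0$, Lemma 5 gives $Q\le\varphi(t)V$, where

$$\varphi(t)=c(m+2p)-(1+\gamma)m+(\ell+\eta-2p\gamma)t+(\ell-\eta)_+(t-s)-pt^2.$$

This is a concave quadratic. Substituting $\ell=m-pc$ gives

$$\varphi(s)=(c+s)B_s-(1+\gamma)A_s,\qquad \varphi'(s)=\ell+\max\{\ell,\eta\}-2p(\gamma+s).$$

In both cases we will choose $c,\gamma$ so that

$$(c+s)J=(1+\gamma)\theta qs^2.\tag{11}$$

By (8), this gives $\varphi(s)=-(1+\gamma)\chi_s(\rho)/J\le0$. Since $t\ge s$, it then suffices to check that $P\le0$ and $\varphi'(s)\le0$.

*Case (A).* Choose

$$\gamma=\frac m{\theta q},\qquad c=\frac{m\rho s}J,\qquad\text{so that}\qquad \ell=\frac{m^2(2s-\rho)}J>0.$$

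Then $0<\gamma\le1$ and $0<c<m/p\le1$. Both sides of (11) equal $s^2(2m+p\rho)$.

Lemma 2 gives $2F\le2W-sX$ and $W\ge sX$. Hence

$$P=\frac{m^2\rho}J\big[s(\rho X-2W)+2(2s-\rho)F\big]\le-\frac{2m^2\rho}J(\rho-s)(W-sX)\le0.$$

Next, $\ell\le m\le q\gamma\le p\gamma$, so $2\ell\le2p\gamma$. The upper bound on $\rho$ gives

$$(2-a)\gamma\ge(2-a)(1-\rho/q)\ge a+2q\ge a+\ell/p,$$

which rearranges to $\ell+\eta\le2p\gamma$. Thus $\varphi'(s)\le0$.

*Case (B).* Here $\rho<q\le s^2/2<s$. Choose

$$c=0,\qquad\gamma=\frac{m(s-\rho)}{\theta qs}\in[0,1].$$

Then $\ell=m$ and $1+\gamma=J/(\theta qs)$, so (11) holds. By Lemma 2,

$$P=m\rho(2F-G/s)\le0.$$

Also $\ell\le ps^2/2\le pa\le\eta$, so the positive-part term in $\varphi$ vanishes. Therefore

$$s\varphi'(s)=\varphi(s)+(1+\gamma)m-ps^2\le2q-ps^2\le0.\qquad∎$$

For the lower bounds, a **projection problem of curvature $t\in[s,a]$** has components

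$$f_i(x)=\frac a2\|\Pi_ix\|^2,\qquad\frac1n\sum_i\Pi_i=\frac taI,$$

where the $\Pi_i$ are orthogonal projections. It satisfies Assumptions 1–3. We use two constructions.

- If $t/a$ is rational, take $d=1$. Let a fraction $t/a$ of the $\Pi_i$ equal $1$ and the rest equal $0$.
- For a prescribed $n$, curvature $a/j$ is available for every integer $1\le j\le\min\{n,\kappa\}$. Take $\Pi_i=z_iz_i^\top$, where $z_1,\dots,z_n$ is a unit-norm tight frame of $\mathbb R^j$. For $j=n$, use an orthonormal basis. For $j<n$, use the standard harmonic frame. Its vector $z_i$ has coordinates $\sqrt{2/j}\cos(2\pi il/n)$ and $\sqrt{2/j}\sin(2\pi il/n)$ for $1\le l\le\lfloor j/2\rfloor$, with an extra coordinate $1/\sqrt j$ if $j$ is odd.

**Lemma 8.** *Let $a\le2$. Start a projection problem of curvature $t$ from $\|x_0\|=1$ and $v_0=\nabla F(x_0)$, and let $r$ be its rate. Then $\chi_t(\rho)>0$ for every real $\rho<\min\{r,q\}$. If $t<a$, then $r<q$. Consequently,*

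$$\rho^*<q,\qquad\text{and}\qquad\chi_t(\rho)\ge0\quad\text{for all }t\in[s,a]\text{ and }\rho\le\rho^*.\tag{12}$$

*Proof.* Without a refresh, $v_{k+1}=(I-a\Pi_{i_k})v_k$. The moments $X_k=\mathbb E\|x_k\|^2$, $Z_k=\mathbb E\langle x_k,v_k\rangle$ and $V_k=\mathbb E\|v_k\|^2$ therefore satisfy

$$\begin{aligned}
X_{k+1}&=X_k-2Z_k+V_k,\\
Z_{k+1}&=qtX_{k+1}+p(1-t)(Z_k-V_k),\\
V_{k+1}&=qt^2X_{k+1}+p(1-2t+at)V_k,
\end{aligned}$$

with $(X_0,Z_0,V_0)=(1,t,t^2)$.

Fix $\rho<\min\{r,q\}$. The series $\hat X=\sum_k\theta^{-k}X_k$ converges. Since $v_k=x_k-x_{k+1}$, the analogous series $\hat Z$ and $\hat V$ converge absolutely. Summing the recursions gives

$$2\hat Z=\rho\hat X+\hat V+\theta,$$

$$(m+pt)\hat Z+p(1-t)\hat V=\theta t(q\hat X+p),\qquad A_t\hat V=\theta t^2(q\hat X+p).$$

The first two equations give $B_t\hat V=J_t\hat X+\theta(pt-m)$. Eliminate $\hat V$ using the third, and write $\sigma=a-t\in[0,2]$. By (8),

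$$\chi_t(\rho)\hat X=\theta\big[m^2+(1-\sigma)mpt+\sigma p^2t^2\big].$$

The bracket is positive when $\sigma\le1$. When $1<\sigma\le2$, it is at least $m^2-mpt+p^2t^2>0$. Hence $\chi_t(\rho)>0$.

If $t<a$, then $\chi_t(q)=-p^2qt^2(a-t)<0$, so continuity forces $r<q$. Finally, (12) follows by continuity, since the available curvatures are dense in $[s,a]$. ∎

### 4.2 Proofs of the Theorems

*Proof of Theorem 1.*

**Part 1.** Suppose $\rho\le s$ and $\gamma\theta q\le m$, and choose $c=\gamma\rho$. Lemma 2 gives $\rho X-2W\le-2F$ and $G\ge2\rho F$. Thus

$$P\le2\rho F\big[-\gamma m+\ell-m+\gamma\theta q\big]=2\gamma\rho F\,[\theta q-m-p\rho]=0.$$

For each of the two rates, it remains to choose such a $\gamma$ with $\ell>0$ and $Q\le0$.

First let $a<1$ and $\rho=\min\{s,q(1-a)\}$. Take $\gamma=a/(2-a)\le a$. Since $m\ge aq$, we have

$$\gamma\theta q\le m,\qquad \ell\ge aq-a\rho>0,\qquad a\rho\le(1-a)m.$$

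Lemma 5 gives $(1+\gamma)S\le2\gamma u$ and $2D_1\le aV$. Using $m+(2-a)p\le2-a$, we obtain

$$Q/V\le\gamma\rho\big(m+(2-a)p\big)-(1+\gamma-a)m\le a\rho-(1-a)m\le0.$$

Now let $\delta>0$ and $\rho=\min\{s,q\delta/6\}$. By (10) and $\delta\le1$, we have $a<2$ and $\delta\le2-a$. Take $\gamma=m/q$, so that $\gamma\theta q\le m$ and $\ell=m(1-p\rho/q)>0$. Define

$$Q_0=-2qV+2qD_1+2pS-2pu-pR.$$

We have $\ell\le q$, $\ \gamma\le1$, $\ c(m+2p)\le2\rho$ and $(1+\gamma)m\ge2q-3\rho$. Therefore

$$Q\le Q_0+5\rho V+\frac{2p\rho}qu\le Q_0+\frac\delta6(5q+2pt)V.\tag{13}$$

If $q\le2pa$, apply (7) with $\lambda=q$ and $\eta=2pa$. This gives

$$-Q_0/V\ge2q-(q+2pa-2p)t+pt^2=2t\Delta(t).$$

This quantity is at least $2\delta t$. It is also at least $2q-2t$, because $a<2$. Considering $t\ge q/2$ and $t\le q/2$ separately shows that it is at least $\delta q$. Hence $-Q_0/V\ge\frac56\delta q+\frac16(2\delta t)$, and (13) gives $Q\le0$.

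If $q>2pa$, use $2D_1\le2u-S/a$ and then $S\ge R\ge t^2V$. This gives

$$-Q_0/V\ge q\Big(2-a+\frac{(a-t)^2}a\Big)+pt(2-t)\ge(2-a)(q+pt)\ge\delta(q+pt).$$

Again (13) gives $Q\le0$.

**Part 2.** If every $f_i(x)=sx^2/2$ and $v_0=\nabla F(x_0)$, the algorithm is gradient descent. Hence

$$\rho_n^*\le2s-s^2\le2s\qquad\text{for every }n.\tag{14}$$

If $\delta=1$, the remaining bound follows from $\rho^*<q$. Otherwise, choose $t\in[s,a]$ with $\Delta(t)=\delta$ and set $\rho=\rho^*/2>0$. By (12), $m\ge q/2$ and $\chi_t(\rho)\ge0$.

Since $J_t\le2\theta qt$ and $A_t>0$, equation (8) gives $A_t\ge tB_t/2$. Also $m+pt\ge\theta t/2$, because $t\le2$. The bracket in (9) is therefore at least

$$\frac{2-t}2+\frac{B_t}{4q}\ge\frac{2-t+m}{4q}.$$

It follows that $\rho(2-t+m)\le8q\delta$.

If $q\ge1/2$, then $m\ge1/4$. If $q<1/2$, the convex function $\Delta$ has its minimum over $(0,\infty)$ at $\sqrt{2q/p}<\sqrt2$. Since $s=a/\kappa<1$, this implies $t\le\sqrt2$. In both cases $2-t+m\ge1/4$, so $\rho^*\le64q\delta$.

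**Part 3.** If $a>2$, then $\delta<0$ by (10), and the problem with all $f_i(x)=ax^2/2$ has $r<0$. Assume now that $a\le2$.

If $\delta=0$, choose $t\in[s,a]$ with $\Delta(t)=0$. By (9), $\chi_t(\rho)<0$ for all $\rho\in(0,q)$. Thus (12) gives $\rho^*\le0$.

If $\delta<0$, choose $t\in[s,a]$ with $t/a$ rational and $\Delta(t)<0$. Then $\chi_t(0)<0$, so $\chi_t(\rho)<0$ for some $\rho<0$. Lemma 8 gives $r\le\rho<0$ for the corresponding one-dimensional problem.

**Part 4.** Let $t_0=\sqrt{2q/p}$, the minimizer of $\Delta$ on $(0,\infty)$.

If $q<2/3$, then $\Delta(t_0)=p(\bar a(q)-a)$ and $t_0<\bar a(q)$. Thus $a<\bar a(q)$ gives $\delta>0$. If $a>\bar a(q)$, then $t_0\in[s,a]$ for $\kappa\ge a/t_0$, which gives $\delta<0$.

If $q\ge2/3$, then $\Delta$ decreases on $(0,2]$, and both claims follow from (10). ∎

*Proof of Theorem 2.* By Lemma 6, $\chi_s$ is negative just after $\rho_0$, so (12) gives $\rho^*\le\rho_0$. Under (A) or (B), Lemma 7 certifies $\rho_0$.

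Suppose $q\le1/2$ and $a+q+2s/q\le1$. Theorem 1 gives

$$\rho_0\ge\rho^*\ge\min\{s,q(1-a)\}=s.$$

Lemma 6 gives

$$\rho_0<2s\le q(1-a-q)\le\frac{2q(1-a-q)}{2-a}.$$

Hence (A) holds.

Finally, if $\kappa\le n$ is an integer, there is a projection problem with $n$ components and curvature $a/\kappa=s$. By Lemma 8 its rate is at most $\rho_0$, so it equals $\rho_0$. ∎

*Proof of Theorem 3.* We use the parametrization

$$\rho=ys,\qquad q=(1+M)\rho,\qquad s=a/\kappa.$$

Suppose $\kappa\to\infty$ while $a,y,M$ converge, and denote their limits by the same letters. If $t/s\to1$, then (8) gives

$$\begin{aligned}\frac{\chi_t(\rho)}{s^3}\longrightarrow{}&y\big[(1+M(2-y))(My+2-a)-2(1+M)\big]\\={}&y\big[M(2-y)(1+My)-a(1+M(2-y))\big].\end{aligned}\tag{15}$$

**Upper bound.** Fix $M>0$, and let $y$ attain the maximum defining $H(M)$. Then $y\in[1,2)$. Indeed, the objective vanishes at $0$ and $2$. It is the minimum of two products, and replacing $y\in(0,1)$ by $2-y$ increases both.

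Fix $0<a<H(M)/y$. The limit (15) is then positive. Also $a<2M/(1+2M)$, which is equivalent to

$$\frac\rho q=\frac1{1+M}<\frac{2(1-a)}{2-a}.$$

Since $q\to0$, Lemma 7(A) certifies $\rho$ for all large $\kappa$. Therefore

$$\mathcal K\le\frac{qn+2}\rho=n(1+M)+\frac{2\kappa}{ay}.$$

Divide by $\kappa$ and take the upper limit. Letting $ay\uparrow H(M)$ and optimizing over $M$ gives $\limsup\mathcal K/\kappa\le\Gamma(\nu)$.

To bound $\Gamma$, we show that $H(M)\ge2M/(M+2)$.

- For $M\le1$, take $y=1$. The two products are $2M/(1+2M)$ and $M$, and both are at least $2M/(M+2)$.
- For $M>1$, take $y=(1+2M)/(M+2)>1$. The first product is $2M/(M+2)$. The second is at least $M(2-y)=3M/(M+2)$.

It follows that

$$\Gamma(\nu)\le\inf_{M>0}\{\nu(1+M)+1+2/M\}=1+\nu+2\sqrt{2\nu}.$$

**Lower bound.** Along a subsequence, choose $(\alpha,q)$ whose cost in the definition of $\mathcal K$, divided by $\kappa$, tends to $\liminf\mathcal K/\kappa$. This limit is finite by the upper bound. Put $\rho=\rho_n^*>0$, and define $y,M$ by the parametrization above.

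The problem with all $f_i(x)=ax^2/2$ forces $a<2$. Lemma 8, applied to the tight-frame problems, gives $\rho<q$ and

$$\chi_{a/j}(\rho)\ge0\qquad\text{for all integers }2\le j\le\min\{n,\kappa\}.\tag{16}$$

By (14), $y\le2$ and $\rho\le4/\kappa$. Since the cost is $O(\kappa)$, the product $qn$ is bounded, and so $p\to1$. The cost divided by $\kappa$ is thus

$$(1+o(1))\Big[\nu(1+M)+\frac2{ay}\Big].\tag{17}$$

In particular, $M$ is bounded and $a,y$ are bounded away from zero. Pass to a subsequence on which all three converge.

Fix $j$, divide (16) by $\rho(a/j)^2$, and take the limit using (8):

$$(1+2M)(2-a)-(1+M)(2-a/j)\ge0.$$

Letting $j\to\infty$ gives $a\le2M/(1+2M)$, so in particular $M>0$. Since $y\le2$, the limit of (17) is at least

$$\nu(1+M)+1+\frac1{2M}\ge1+\nu+\sqrt{2\nu}.$$

If $n\ge\kappa$, we may also take $j=\lfloor\kappa\rfloor$ in (16). Then (15) gives

$$a\le\frac{M(2-y)(1+My)}{1+M(2-y)}.$$

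The two bounds on $a$ imply $ay\le H(M)$. The limit of (17) is therefore at least $\Gamma(\nu)$. ∎

## 5 Discussion

Quadratic problems determine the mean-square stability of L-SARAH over the entire class (1). In the regimes of Theorem 2, they also determine its exact rate. The proof of Theorem 3 shows that the asymptotically optimal tuning for $n\ge\kappa$ can be certified by the function (4).

These lower bounds concern Algorithm 1 with constant parameters and its mean-square error after a prescribed number of iterations. They are not oracle lower bounds. Accelerated methods are faster when $\kappa\gg n$ [1], and guarantees stated after a prescribed number of epochs can gain a logarithmic factor when $n\gg\kappa$ [5].

Two gaps remain. Outside the regimes of Theorem 2, we determine the rate only up to a universal factor, and only for $\kappa\ge2$. For $n<\kappa$, Theorem 3 determines the leading constant only within a factor $\sqrt2$, because our extremal problem needs at least $\kappa$ components.
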